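# Gradient Concentration or Token Counting? A Short Proof That Format Localizes to the FFN

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent study of rank-based pruning rests on a theorem about a one-layer transformer: after $\Theta(\log N)$ gradient steps, a fixed answer prefix is stored in the feed-forward layer (FFN) as a low-rank matrix, while the attention weights stay bounded. We give a short, self-contained proof. A weight column moves only when its token is present, so token counts bound the attention weights and the sampling noise. One scalar recursion per prefix token remains. The proof uses no concentration of gradients and no second derivatives, and its only probabilistic tool is Markov's inequality. The original statement leaves open the constants in its hypotheses and the sense in which its residual is small. We specify both, and we prove that the unrestricted readings are false.

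## 1 Introduction

Truncating the singular value decomposition of an FFN matrix can raise the benchmark score of a language model (Sharma et al., 2024). Anonymous (n.d.), henceforth *the source paper*, attributes this gain to the removal of an output format, such as a habitual "The answer is". Its Theorem 1 supports this account by showing that a small transformer stores such a prefix in its FFN.

The proof given there, the only one we know of, follows the gradients. It concentrates every coordinate of the value gradient at every step. It then runs an induction over four invariants, which requires differentiating that gradient again in both attention matrices.

We follow the data instead. First, we record a few token counts, which do not depend on the weights. Everything after that is deterministic. We then show that the counts keep attention small and leave one growing FFN coefficient per prefix token. Finally, we show that each coefficient performs one-dimensional logistic regression, up to a vanishing error.

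We make three contributions.

1. We prove the theorem by elementary estimates, treating all prefix positions and the answer position together.
2. We obtain an explicit training step and Frobenius-norm bounds. The batch size need only satisfy $m/\log N\to\infty$, in place of $m=\Omega(\log^2N)$.
3. We show by counterexample that the statement needs the qualifications of §2.2. The proof of the theorem does not use these counterexamples.

## 2 Preliminaries

### 2.1 Training Dynamics

**Associative memories.** Bietti et al. (2023) view transformer weights as sums of outer products of embeddings, and we use their viewpoint. The architecture comes from Chen et al. (2025), who show that one gradient step writes a generic token more strongly into the FFN than into attention. Nguyen and Nguyen-Tang (2025) prove convergence for a class of one-layer transformers on noisy recall. Im et al. (2026) express transformer weights through corpus statistics for $O(1/\eta)$ steps, where $\eta$ is the learning rate. Here we need $\Theta(\eta^{-1}\log N)$ steps. For a linear memory with orthogonal embeddings and no attention, the reduction to separate columns and scalar margins is known (Cabannes et al., 2024; Li et al., 2026).

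**The logistic recursion.** Let $\sigma(b)=1/(1+e^{-b})$. Our scalar dynamics perturb the map $b\mapsto b+\beta(\pi-\sigma(b))$. Chotibut et al. (2018) study this map as multiplicative weights, and note that its fixed point repels when $\beta\pi(1-\pi)>2$. Below that threshold, Meng et al. (2025) prove global convergence and monotone decrease of $|\sigma(b)-\pi|$. We use their monotonicity property and include a short proof of it.

### 2.2 Reading the Statement

**The residual.** The source paper writes "$R=o(1)$" without naming a norm. Its proof examines the entries of $W_URW_E^\top$, which describe the action of $R$ on current-token embeddings. We prove that this matrix is $o(1)$ even in Frobenius norm. For a one-token prefix, $R$ itself is $o(1)$ in Frobenius norm. For longer prefixes that stronger claim is false (Proposition 1), and our theorem identifies the missing term.

**The constants.** We read $\eta=O(1)$ as a positive constant no larger than the stability threshold. We read $T=\Omega(\log N)$ as a prompt length of at least a suitable constant times $\log N$. The theorem can fail if either constant is arbitrary (Propositions 2 and 3).

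## 3 Mechanistic Analysis of Format Learning

### 3.1 Theoretical Analysis: The Localization Theorem

**Format.** Fix distinct tokens $q,\tau_1,\dots,\tau_L$ in a vocabulary of size $N$, and put $\tau_0=q$. Every prompt has length $T$ and ends in $q$. Its target is $(\tau_1,\dots,\tau_L,\bar y)$ with probability $\alpha\in(0,1)$, and the bare answer $(\bar y)$ otherwise.

**Setting.** The matrices $W_F,W_V,W_{QK}$ are trained jointly from zero. Token $j$ has a current-token embedding $e_j$, a previous-token embedding $\tilde e_j$ and an unembedding $u_j$. Appendix A gives the model, assumptions (A1)–(A3) and the complete proof.

**Theorem 1 (Format Localizes to the FFN).** *Assume (A1)–(A3), and let $s_\star=\lceil 3\log N/(\eta\alpha)\rceil$. For every $\delta\in(0,1)$ and all large $N$, the following hold at step $s_\star$ with probability at least $1-\delta$.*

*(i) **Low-rank localization.** There are coefficients $\lambda_\ell=\Theta(\log N)$ such that*

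$$W_F=\sum_{\ell=1}^L\lambda_\ell\,u_{\tau_\ell}e_{\tau_{\ell-1}}^\top+R,\qquad \|W_URW_E^\top\|_F=o(1).$$

*More precisely,*

$$\Big\|R-\sum_{\ell=2}^L\lambda_\ell\,u_{\tau_\ell}\tilde e_{\tau_{\ell-2}}^\top\Big\|_F=o(1).$$

*The attention weights satisfy $\|W_{QK}\|_F\le\frac14$ and $\|W_V\|_{\rm op}\le\|W_V\|_F\le\frac14$.*

*(ii) **Format compliance.***

$$\big|p_\theta\big((\tau_1,\dots,\tau_L)\mid z_T=q\big)-\alpha\big|=o(1).$$

*This holds on average over a fresh prompt, and uniformly over a set of prompts of probability $1-O(N^{-1/2})$.*

### 3.2 Interpreting the Proof

Three observations carry the argument.

**Counts bound attention.** The FFN sees the last token with weight $1$. While the attention scores are bounded, attention sees each position with weight $O(1/T)$. Over $O(\log N)$ steps, the attention weights therefore move too little to break the bound on the scores.

**Logits sum to zero.** This makes the softmax denominator at least $N$. A token that is rarely the target then has probability $O(1/N)$, so its FFN weight is pushed very little in either direction.

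**One number per prefix token remains.** The log-odds of that token starts near $-\log N$, rises at constant speed, and then settles the probability near its target.

### 3.3 Connection to the Previous Proof

Table 1 compares the two arguments. The source paper reduces all transitions to $q\to\tau_1$. That reduction hides the extra term in $R$: the token before $q$ is random, whereas the token before each $\tau_\ell$ is fixed.

*Table 1: Ingredients of the two proofs.*

| Task | Source paper | This paper |
|---|---|---|
| Sampling noise | Hoeffding over $N^2$ gradient coordinates per step, and a matrix deviation bound | Means and variances of counts |
| Attention | Four invariants, and the mean value theorem applied to gradients | One induction with two triangle inequalities |
| Other tokens | Estimates of population gradients | Logits sum to zero |
| Convergence to $\alpha$ | Asserted once the probability reaches $\alpha/2$ | Proved by a scalar lemma |

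## 4 Conclusions

Format localization in this model follows from how often each layer sees each token. Once the counts are fixed, the theorem reduces to a logistic recursion. The reduction also shows that, after the first prefix token, the FFN stores the format equally on current-token and previous-token embeddings.

## Limitations

We have not optimized the constant in the lower bound on $T$. We use the prompt distribution as the source paper defines it, and under it the answer is independent of the prompt. The theorem therefore says nothing about learning to select answers. We do not examine the source paper's experiments.

## Use of AI Assistance

An AI system produced the proofs and the text. The proofs have not been formally verified.

## References

Anonymous. n.d. Better reasoning or evaluation bias? Rethinking rank-based and layer-wise LLM pruning. ACL submission.

Alberto Bietti, Vivien Cabannes, Diane Bouchacourt, Hervé Jégou, and Léon Bottou. 2023. Birth of a transformer: A memory viewpoint. In *NeurIPS*.

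Vivien Cabannes, Berfin Şimşek, and Alberto Bietti. 2024. Learning associative memories with gradient descent. In *ICML*.

Lei Chen, Joan Bruna, and Alberto Bietti. 2025. Distributional associations vs in-context reasoning: A study of feed-forward and attention layers. In *ICLR*.

Thiparat Chotibut, Fryderyk Falniowski, Michał Misiurewicz, and Georgios Piliouras. 2018. Family of chaotic maps from game theory. arXiv:1807.06831.

Shawn Im, Changdae Oh, Zhen Fang, and Sharon Li. 2026. How do transformers learn to associate tokens: Gradient leading terms bring mechanistic interpretability. arXiv:2601.19208.

Binghui Li, Kaifei Wang, Han Zhong, Pinyan Lu, and Liwei Wang. 2026. Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725.

Si Yi Meng, Baptiste Goujaud, Antonio Orvieto, and Christopher De Sa. 2025. Gradient descent on logistic regression: Do large step-sizes work with data on the sphere? arXiv:2507.11228.

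Quan Nguyen and Thanh Nguyen-Tang. 2025. One-layer transformers are provably optimal for in-context reasoning and distributional association learning in next-token prediction tasks. arXiv:2505.15009.

Pratyusha Sharma, Jordan T. Ash, and Dipendra Misra. 2024. The truth is in there: Improving reasoning in language models with layer-selective rank reduction. In *ICLR*.

## A Theoretical Details and Proofs

**Model Architecture and Forward Pass.** Let $e_j,\tilde e_j,u_j\in\mathbb R^d$ be the rows of the frozen matrices $W_E,\tilde W_E,W_U$. Position $t$ is encoded as $x_t=e_{z_t}+\tilde e_{z_{t-1}}$, with no second term when $t=1$. On a context whose last vector is $x$, the model computes

$$a=\operatorname{softmax}\big((x^\top W_{QK}x_t)_t\big),\quad \bar x=\sum_ta_tx_t,\quad \xi=W_U(W_V\bar x+W_Fx),\quad p=\operatorname{softmax}(\xi).$$

**Training Data and Target.** The source paper's Markov chain starts outside $q$ and cannot enter $q$. Hence $z_1,\dots,z_{T-1}$ are independent and uniform on $[N]\setminus\{q\}$, and $z_T=q$. The answer $\bar y$ is independent and uniform outside $\{q,\tau_1,\dots,\tau_L\}$. Each example is formatted independently with probability $\alpha$.

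**Loss Function.** The loss is the negative log-likelihood of the target sequence. We call the prediction made from $(z_{1:T},\tau_1,\dots,\tau_{\ell-1})$ *stage* $\ell$. A formatted example contributes stages $1,\dots,L+1$, and a direct example contributes only stage $1$.

**Standing Assumptions.** The numbers $L,\alpha,\eta$ are fixed, $N\to\infty$, and logarithms are natural.

(A1) **Training.** The weights start at zero. Each gradient step uses the average loss on a fresh batch of $m$ independent examples, and

$$0<\eta\le\frac2{\alpha(1-\alpha)},\qquad \frac m{\log N}\to\infty,\qquad T\ge\frac{150(L+1)^2}{\alpha}\log N.$$

In particular, every $\eta\in(0,8]$ and every $m=\Omega(\log^2N)$ is allowed.

(A2) **Embeddings.** The $2N$ vectors $e_j,\tilde e_j$ are orthonormal.

(A3) **Unembedding.** Each $u_i$ lies in their span, with $u_i^\top e_j=\delta_{ij}$ and $u_i^\top\tilde e_j=0$.

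**Notation.** By (A3), $u_j=e_j$. All updates stay in the span of the embeddings, so we use these as coordinates. Then $W_F,W_V$ become $N\times2N$ matrices $F,V$, and $W_{QK}$ becomes a $2N\times2N$ matrix $Q$. Norms are unchanged, the $u_j$ are the standard basis of $\mathbb R^N$, and $\xi=V\bar x+Fx$. An unmarked vector norm is Euclidean.

Put $K=s_\star$. For a quantity $X$ attached to an example, define its accumulated value

$$\langle X\rangle_s=\frac\eta m\sum_{\text{examples in batches }0,\dots,s-1}X,\qquad \langle X\rangle=\langle X\rangle_K.$$

If $X$ depends on the weights, it is evaluated when its batch is processed.

At a stage with target $y$, let $r=u_y-p$. At a stage that the example does not contribute, let $r=0$. Then $\|r\|\le\sqrt2$, and the coordinates of $r$ sum to zero. Let $C=\sum_ta_t(x_t-\bar x)(x_t-\bar x)^\top$. By the chain rule, the weights at step $s$ are

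$$F=\Big\langle\sum_{\rm stages}r\,x^\top\Big\rangle_s,\qquad V=\Big\langle\sum_{\rm stages}r\,\bar x^\top\Big\rangle_s,\qquad Q=\Big\langle\sum_{\rm stages}x\,r^\top VC\Big\rangle_s.\tag{1}$$

### A.1 Training Dynamics

For every example, formatted or not, encode the sequence $(z_{1:T},\tau_1,\dots,\tau_L)$ and form its *count vector*

$$w=\frac1T\sum_{t=1}^{T+L}x_t.$$

Call the prompt *typical* if $\|w\|_\infty\le 2/T+N^{-1/4}$ and $z_{T-1}\notin\{\tau_1,\dots,\tau_L\}$. Let $\chi$ be the indicator that it is not typical. Put

$$h=\langle e_{\bar y}+\tilde e_{z_{T-1}}\rangle,\qquad \gamma=\frac1{20(L+1)}.$$

**Lemma 1 (Token Counts).** *A prompt is typical with probability $1-O(N^{-1/2})$. With probability $1-o(1)$:*

*(a) $\langle\chi\rangle=o(1)$ and $\|h\|=o(1)$;*

*(b) $\|\langle w\rangle\|\le\gamma$ and $\langle\|w\|_\infty\rangle\le\gamma$;*

*(c) the formatted fraction of batch $s$ is $\alpha+o(1)$, uniformly in $s<K$.*

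In Lemmas 2 and 3 we assume (a)–(c). Their error terms are uniform over steps $s\le K$, stages and typical prompts.

**Lemma 2 (Attention Stays Small).** *At every step $s\le K$, we have $\|Q\|_F,\|V\|_F\le\frac14$. On typical prompts, $\|V\bar x\|=o(1)$.*

Define the orthogonal vectors $k_1=e_q$ and $k_\ell=e_{\tau_{\ell-1}}+\tilde e_{\tau_{\ell-2}}$ for $2\le\ell\le L+1$. Write $r_\ell,p_\ell$ for $r,p$ at stage $\ell$, and let $f_\ell=\langle r_\ell\rangle_s$. For $\ell\le L$, put

$$\lambda_\ell=f_\ell(\tau_\ell),\qquad b_\ell=\|k_\ell\|^2\lambda_\ell-\log(N-1).$$

**Lemma 3 (One Coefficient per Prefix Token).** *At every step $s\le K$,*

$$\Big\|F-\sum_{\ell=1}^L\lambda_\ell u_{\tau_\ell}k_\ell^\top\Big\|_F=o(1).$$

*On typical prompts, $p_\ell(\tau_\ell)=\sigma(b_\ell)+o(1)$ for each $\ell\le L$.*

**Lemma 4 (Scalar Recursion).** *Fix $\pi\in(0,1]$ and $\beta>0$ with $\beta\pi(1-\pi)\le2$. Suppose that $K\ge3\log N/(\beta\pi)$, that $b^{(0)}=-\log(N-1)$, and that*

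$$b^{(s+1)}=b^{(s)}+\beta\big(\pi-\sigma(b^{(s)})\big)+o(1)$$

*uniformly in $s<K$. Then $\sigma(b^{(K)})\to\pi$.*

### A.2 Proofs

**Proof of Lemma 1.** Let $Z$ count the ordered pairs of distinct positions before $T$ that hold equal tokens. Then $\mathbb EZ\le T^2/(N-1)$. A token occurs at most $1+\sqrt Z$ times before position $T$, and at most once from $T$ on. Thus $\|w\|_\infty\le(2+\sqrt Z)/T$. By Markov's inequality,

$$\mathbb E\chi\le\Pr\big(Z>T^2N^{-1/2}\big)+\frac L{N-1}=O(N^{-1/2}).$$

Let $X$ depend on the example alone and have bounded norm. Independence gives $\mathbb E\|\langle X\rangle-\eta K\,\mathbb EX\|^2=O(K/m)=o(1)$. So, with probability $1-o(1)$,

$$\|\langle X\rangle\|\le\eta K\|\mathbb EX\|+o(1).\tag{2}$$

Both $\chi$ and $e_{\bar y}+\tilde e_{z_{T-1}}$ have means of norm $O(N^{-1/2})$, so (2) gives (a).

The vector $Tw$ is a sum of $2L+1$ fixed basis vectors and $2(T-1)$ random ones. Each random one has a mean of norm $(N-1)^{-1/2}$. Hence $\|w\|\le3$ and $\|\mathbb Ew\|\le(2L+1)/T+O(N^{-1/2})$. Also $\mathbb E\|w\|_\infty\le2/T+O(N^{-1/4})$, by the bound on $\mathbb E\chi$. By (2) and (A1), both quantities in (b) are at most

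$$\frac{2(L+1)\eta K}T+o(1)\le\frac1{25(L+1)}+o(1)\le\gamma.$$

Finally, the squared deviations of the $K$ formatted fractions from $\alpha$ have expected sum at most $K/m=o(1)$. Markov's inequality gives (c). ∎

**Proof of Lemma 2.** Suppose $\|Q\|_F\le\frac14$. Every attention score then lies in $[-\frac12,\frac12]$, so $a_t\le3/T$. Each $x_t$ is a zero-one vector with at most two ones, so $x_tx_t^\top\preceq2\operatorname{diag}(x_t)$. It follows that $0\preceq C\preceq\sum_ta_tx_tx_t^\top\preceq2\operatorname{diag}(\bar x)$. Therefore

$$0\le\bar x\le3w\ \text{ entrywise},\qquad\|C\|_{\rm op}\le6\|w\|_\infty.\tag{3}$$

Assume that both bounds of the lemma hold before step $s$. By (1) and (3), column $i$ of $V$ at step $s$ has norm at most $3\sqrt2(L+1)\langle w_i\rangle$. Using (b),

$$\|V\|_F\le3\sqrt2\,(L+1)\,\|\langle w\rangle\|\le\frac{3\sqrt2}{20}<\frac14,$$

$$\|Q\|_F\le(L+1)\cdot\sqrt2\cdot\sqrt2\cdot\frac14\cdot6\,\langle\|w\|_\infty\rangle\le\frac3{20}<\frac14.$$

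This closes the induction. On a typical prompt, $\|\bar x\|^2\le\|\bar x\|_1\|\bar x\|_\infty\le6\|w\|_\infty=o(1)$, which gives the last claim. ∎

**Proof of Lemma 3.** The last vector $x$ equals $k_1+\tilde e_{z_{T-1}}$ at stage $1$, and $k_\ell$ at stage $\ell\ge2$. So (1) reads

$$F=\sum_{\ell=1}^{L+1}f_\ell k_\ell^\top+G,\qquad G=\langle r_1\tilde e_{z_{T-1}}^\top\rangle_s.\tag{4}$$

Bounding each column by its count gives $\|G\|_F\le\sqrt2\|h\|=o(1)$. On a typical prompt, $\tilde e_{z_{T-1}}$ is orthogonal to every $k_\ell$. By Lemma 2, the logits of such a prompt at stage $\ell$ satisfy

$$\big\|\xi-\|k_\ell\|^2f_\ell\big\|=\|Gx+V\bar x\|=o(1).\tag{5}$$

By (1), every column of $F$ and $V$ sums to zero. Hence so does $\xi$, and the AM–GM inequality gives

$$p(j)\le\exp(\xi(j))/N\quad\text{for every input and every token }j.\tag{6}$$

Fix a stage $\ell$ and a token $j\ne\tau_\ell$. For $\ell=L+1$, allow every $j$. This token can be the target only when $\bar y=j$, so $f_\ell(j)\le e_j^\top h=o(1)$. By (5) and (6), $p_\ell(j)\le2/N$ on typical prompts at every step. Adding up the increases and decreases of $f_\ell(j)$ gives

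$$|f_\ell(j)|\le e_j^\top h+2\eta K/N+\langle\chi\,p_\ell(j)\rangle.$$

Together, these coordinates have norm at most $\|h\|+2\eta K/\sqrt N+\langle\chi\rangle=o(1)$. Thus $\|f_\ell-\lambda_\ell u_{\tau_\ell}\|=o(1)$ for $\ell\le L$, and $\|f_{L+1}\|=o(1)$.

Substituting into (4) proves the first claim. By (5), the logit of $\tau_\ell$ is $\|k_\ell\|^2\lambda_\ell+o(1)$, and the other $N-1$ logits are $o(1)$. This proves the second. ∎

**Proof of Lemma 4.** Put $\varphi(b)=b+\beta(\pi-\sigma(b))$ and $D(b)=|\sigma(b)-\pi|$.

*Step 1: an exact step decreases $D$* (cf. Meng et al., 2025). Let $D(b)=t>0$. The map $\varphi$ moves $b$ by $\beta t$ toward the target. For $D$ not to decrease, $\sigma$ must cross all of $[\pi-t,\pi+t]$, which must then lie in $(0,1)$. By strict convexity of the integrand, this takes a move of at least

$$\int_{\pi-t}^{\pi+t}\frac{dv}{v(1-v)}>\frac{2t}{\pi(1-\pi)}\ge\beta t.$$

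Hence $D(\varphi(b))<D(b)$.

*Step 2: the initial climb.* While $\sigma(b^{(s)})\le\pi/2$, each step adds at least $\beta\pi/2-o(1)$. So $\sigma(b^{(s)})$ first exceeds $\pi/2$ at some step $s_0\le3K/4$. All steps have size at most $\beta+1$. They go up when $\sigma\le\pi/2$ and, if $\pi<1$, down when $\sigma\ge(1+\pi)/2$. From $s_0$ on, the sequence therefore stays in a closed interval $J$ independent of $N$. This interval is bounded below, and also above if $\pi<1$.

*Step 3: convergence.* Fix $\varepsilon>0$. The set $\{b\in J:D(b)\ge\varepsilon\}$ is compact; when $\pi=1$, this is because $D(b)\to0$ as $b\to\infty$. By Step 1, $D-D\circ\varphi\ge2c$ on this set for some $c>0$. Since $D$ is Lipschitz, for large $N$ and $s\ge s_0$,

$$D(b^{(s+1)})\le\max\{D(b^{(s)})-c,\ 2\varepsilon\}.$$

As $D\le1$ and $K-s_0\to\infty$, we get $D(b^{(K)})\le2\varepsilon$. ∎

**Proof of Theorem 1.** For large $N$, the event of Lemma 1 has probability at least $1-\delta$. On it, every batch has an atypical fraction $o(1)$ and a formatted fraction $\alpha+o(1)$. By Lemma 3, one training step changes the $b_\ell$ by

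$$\Delta b_1=\eta\big(\alpha-\sigma(b_1)\big)+o(1),\qquad \Delta b_\ell=2\eta\alpha\big(1-\sigma(b_\ell)\big)+o(1)\quad(2\le\ell\le L).$$

Apply Lemma 4 with $(\pi,\beta)=(\alpha,\eta)$ and with $(\pi,\beta)=(1,2\eta\alpha)$. At step $K$, it gives $\sigma(b_1)\to\alpha$ and $\sigma(b_\ell)\to1$ for $\ell\ge2$. On a typical prompt, the prefix thus has probability $\prod_{\ell\le L}p_\ell(\tau_\ell)=\alpha+o(1)$. The other prompts have total probability $O(N^{-1/2})$, which proves (ii).

Each $b_\ell$ is bounded below at step $K$, so

$$\tfrac12\log N-O(1)\le\lambda_\ell\le\eta K=O(\log N).$$

Expanding $k_\ell$ in Lemma 3 gives the precise estimate for $R$. Since $W_E\tilde e_j=0$, it follows that $\|W_URW_E^\top\|_F=o(1)$. Lemma 2 gives the attention bounds and completes (i). ∎

## B Further Results: Why the Qualifications Are Needed

This appendix justifies §2.2. Equations (1), (4) and (6) hold for all $\eta,m,T$, and we use them freely.

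### B.1 The Residual

**Proposition 1.** *Let $L\ge2$. At any step, every decomposition $W_F=\sum_\ell\lambda_\ell u_{\tau_\ell}e_{\tau_{\ell-1}}^\top+R$, with any coefficients, has $\|R\|_{\rm op}\ge|\lambda_2|/\sqrt2$. Moreover, some entry of $R$ in the embedding basis has size at least $|\lambda_2|/2$.*

*Proof.* Since $z_{T-1}\ne q$, equation (4) gives $F\tilde e_q=f_2=Fe_{\tau_1}$. Therefore $u_{\tau_2}^\top R(\tilde e_q-e_{\tau_1})=\lambda_2$. ∎

So $\lambda_2=\Theta(\log N)$ rules out a residual that is small on the whole space.

### B.2 A Common Setting for the Counterexamples

Take $m=N^3$, let $T$ be polylogarithmic in $N$, and consider the first $S=\lfloor\log^2N\rfloor$ steps. Write $\approx$ for equality up to $N^{-1}\operatorname{polylog}N$. Call a token *ordinary* if it is neither $q$ nor a prefix token. Call a prompt *clean* if $z_1,\dots,z_{T-1}$ are ordinary.

By Chebyshev's inequality and a union bound, the following holds in every batch with probability $1-o(1)$. The formatted fraction is $\approx\alpha$, and each token $j\ne q$ occurs in the prompt or as the answer in a fraction $O(T/N)$ of the examples. We work on this event. All weights are $O(S^2)$ by (1), so we have three facts.

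(F1) Examples with unclean prompts contribute $\approx0$ to every weight entry.

(F2) Entries of $F,V,Q$ with an ordinary input index $e_j$ or $\tilde e_j$ are $\approx0$. Only prompts containing $j$ change them.

(F3) If $j$ is not a prefix token, the entries in row $j$ of $F$ and $V$ are $\approx0$. They increase only when $\bar y=j$. Hence $\xi(j)\le o(1)$ on every input, and (6) gives $p(j)\le2/N$, which bounds the decreases.

### B.3 The Learning Rate

If $\eta\to0$, then $\|F\|_F=O(\eta s)=o(\log N)$ for $s=O(\log N)$, and part (i) fails. A large constant can also fail, through the period-two oscillation described by Chotibut et al. (2018).

**Proposition 2.** *Let $L=1$, $\alpha=\frac12$, $\eta=100$, $m=N^3$ and $T=\lceil\log^{10}N\rceil$. Along an infinite sequence of $N$, with probability $1-o(1)$, the prefix probability differs from $\alpha$ by more than $\frac15$ at every step $s\le S$.*

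*Proof.* While the entries of $Q$ have size at most $1$, we have $a_t=O(1/T)$. By (F1) and (F2), the entries of $V$ are then $O(S/T)$. By (1), those of $Q$ are $O(S^2/T)=o(1)$, so these bounds persist up to step $S$.

Write $b=b_1$. By (F2) and (F3), $p_1(\tau_1)=\sigma(b)+O(\log^{-8}N)$ on clean prompts. Thus

$$\Delta b=-50\tanh(b/2)+O(\log^{-8}N).$$

Choose $N$ so that $\log(N-1)$ lies in $[24,26]$ modulo $50$. The steps taken from $b\le-70$ equal $50$, up to a total error below $1$. They therefore bring $b$ into $[-27,-23]$.

The concave function $50\tanh(t/2)-t$ maps $[1,45]$ into $[4,44.5]$; its maximum is at $\cosh(t/2)=5$. Hence $1\le|b|\le45$ from then on, and $|b|\ge1$ throughout. The claim follows from $\sigma(1)-\frac12>0.23$. ∎

### B.4 The Prompt Length

**Proposition 3.** *Let $L=2$, $m=N^3$ and $T=\lceil\log N\rceil$, with any fixed $\alpha$ and $\eta$. With probability $1-o(1)$, no step $s_\star=O(\log N)$ has all three of the following: $\|W_V\|_{\rm op}=O(1)$, entrywise $W_URW_E^\top=o(1)$, and format compliance.*

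*Proof.* Suppose that such steps exist on the event of §B.2, along a sequence of $N$. At stage 2, write $k=k_2$, $a=a_{T+1}$ and $a'=a_T$. Accumulating over clean formatted examples only, define the nondecreasing quantities

$$A=\langle a\,r_2(\tau_2)\rangle_s,\qquad A'=\langle a'r_2(\tau_2)\rangle_s,\qquad B=\langle p_2(\tau_1)\rangle_s.$$

*Step 1: the final step controls the past.* Consider the entries $(\tau_2,e_q)$, $(\tau_2,e_{\tau_2})$ and $(\tau_1,e_{\tau_1})$ of $F$. Up to sign, they are the accumulated probabilities of $\tau_2$ at stage 1, of $\tau_2$ at stage 3, and of $\tau_1$ at stage 2. They are monotone in $s$ and belong to the residual at $s_\star$, so they are $o(1)$ for all $s\le s_\star$. Hence $B=o(1)$, and (1) gives

$$(Vk)(\tau_2)=2A+o(1),\qquad(Ve_q)(\tau_2)=A'+o(1).$$

Since $V$ is bounded at $s_\star$, monotonicity gives $A,A'=O(1)$ throughout.

*Step 2: the attention scores.* Put $g=k^\top Qk$ and $g'=k^\top Qe_q$. On a clean prompt, the stage-2 scores are $\approx0$ before position $T$, $\approx g'$ at $T$, and $g$ at $T+1$. Only stage 2 changes $g$ and $g'$, and (1) gives

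$$g\approx4\big\langle a\,r_2^\top V(k-\bar x)\big\rangle_s,\qquad g'\approx2\big\langle a'r_2^\top V(x_T-\bar x)\big\rangle_s.$$

By (F3), only rows $\tau_1$ and $\tau_2$ of $V$ matter here. By Step 1 and (F2), row $\tau_2$ contributes $O(A+A')$ to $|g|+|g'|$, which is at most a constant $M$. Row $\tau_1$ has entries $O(\log N)$. As long as $|g|+|g'|\le M+1$, we have $a,a'=O(1/T)$, so this row contributes $O(B\log N/T)=o(1)$. By induction, $|g|+|g'|\le M+1$ up to step $s_\star$.

It follows that $(V(k-\bar x))(\tau_2)=2A+o(1)$, and that each increment $\Delta A$ is $O(1/T)$. Summing over steps,

$$g=\sum(8A+o(1))\,\Delta A+o(1)=4A^2+o(1),\qquad a=(1+o(1))\frac{\exp(4A^2)}T.$$

*Step 3: the FFN has not grown enough.* Dividing each increment of $A$ by $a$ and using (F1),

$$\frac{f_2(\tau_2)}T=(1+o(1))\sum\exp(-4A^2)\,\Delta A+o(1)\le\int_0^\infty\exp(-4t^2)\,dt+o(1)=\frac{\sqrt\pi}4+o(1),$$

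where $\pi$ now denotes the usual constant. On a clean prompt, the stage-2 logit of $\tau_2$ is therefore $2f_2(\tau_2)+O(1)\le0.9\log N$. By (6), $p_2(\tau_2)\le N^{-0.1}$. A fresh prompt is clean with probability $1-o(1)$, so this contradicts format compliance. ∎
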